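# Quantum Lasso: Tight Query Bounds for Every Sample Size, Dimension, and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many quantum queries to the entries of an $N\times d$ data set are needed to solve Lasso to additive error $\epsilon$. Adaptive Quantum Frank–Wolfe (AQFW) uses $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ queries, which was shown to be optimal when $d\gtrsim 1/\epsilon$ and $N\gtrsim\epsilon^{-2}\log d$. For all $N$ and $d$, and all $\epsilon$ below an absolute constant, we prove that the query complexity is

$$\widetilde\Theta\Big(\min\big\{m^{3/2}\sqrt d,\ \ md,\ \ d^2/\sqrt\epsilon\big\}\Big),\qquad m=\min\{N,1/\epsilon\}.$$

This removes the $\epsilon^{-2}$ term. It also shows that the open range $d\le1/\epsilon$ contains two further regimes for large samples, with complexities $d/\epsilon$ and $d^2/\sqrt\epsilon$. The main step is a lower bound for estimating the mean of Gaussian rows whose signal is masked by noise in a complementary subspace. We show that the error of any algorithm making few queries has a rapidly decaying characteristic function, so it cannot concentrate near zero. The matching algorithms use preconditioned steps for tall data and a randomly perturbed path of inscribed ellipsoids for wide data.

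## 1 Introduction

Given $X\in[-1,1]^{N\times d}$ and $y\in[-1,1]^N$, the Lasso (Tibshirani, 1996) is the problem

$$L^\star:=\min_{\|\theta\|_1\le1}L(\theta),\qquad L(\theta):=\tfrac1N\|X\theta-y\|_2^2 .$$

A vector is *$\epsilon$-optimal* if it is feasible and has loss at most $L^\star+\epsilon$. Let $Q(N,d,\epsilon)$ be the least number of quantum queries to entries of $X,y$ that suffices to find such a vector with probability $2/3$ on every input.

Chen & de Wolf (2023) gave an $\widetilde O(\sqrt d\,\epsilon^{-2})$ algorithm and an $\Omega(\sqrt d\,\epsilon^{-3/2})$ lower bound for $d\gtrsim1/\epsilon$. The AQFW algorithm of Anonymous (2027) uses $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ queries. That paper proves optimality for $d\gtrsim1/\epsilon$ and $N\gtrsim\epsilon^{-2}\log d$, and it leaves $d\lesssim1/\epsilon$ open. Both conditions fail on any fixed data set once the requested accuracy is high enough. We settle all remaining cases (Table 1).

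**Table 1:** Quantum query complexity of Lasso, up to logarithmic factors. The rows cover all parameters.

| Regime | AQFW bound | True complexity | Proved here |
|---|---|---|---|
| $d\ge1/\epsilon$, $N\ge1/\epsilon$ | $\sqrt d\,\epsilon^{-3/2}$ | $\sqrt d\,\epsilon^{-3/2}$ | lower bound down to $N=1/\epsilon$ |
| $\epsilon^{-1/2}\le d\le1/\epsilon\le N$ | $\epsilon^{-2}$ | $d/\epsilon$ | both bounds |
| $d\le\epsilon^{-1/2}$, $N\ge d/\sqrt\epsilon$ | $\epsilon^{-2}$ | $d^2/\sqrt\epsilon$ | both bounds |
| $d\le N\le\min\{1/\epsilon,d/\sqrt\epsilon\}$ | $\epsilon^{-2}$ | $Nd$ | lower bound |
| $N\le\min\{d,1/\epsilon\}$ | $\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2}$ | $N^{3/2}\sqrt d$ | both bounds |

Our contributions are the following.

1. *A complete characterization.* Theorem 4.1 determines $Q(N,d,\epsilon)$ with no relation assumed among the parameters. For large $N$, the cost falls from $\epsilon^{-2}$ to $\epsilon^{-3/2}$ at $d=\epsilon^{-1/2}$, and to $\epsilon^{-1/2}$ at constant $d$. In the fourth row of Table 1, no quantum algorithm beats reading the input by more than logarithmic factors.
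2. *A lower bound through Fourier decay.* Theorem 7.3 shows that estimating the empirical mean of masked Gaussian rows requires a number of queries proportional to the size of the matrix, even for exponentially small success probability. This one theorem drives the lower bounds in the three middle rows.

Section 2 discusses earlier work, and Section 3 states the results we cite. Section 4 gives the algorithms and the main theorem. Sections 5 and 6 treat convergence and query cost, and Section 7 treats lower bounds. The longer proofs are in the appendices.

## 2 Related Work

**Quantum Lasso.** The closest works are Anonymous (2027) and Chen & de Wolf (2023). We use AQFW unchanged for the upper bound in the first row of Table 1. Our lower bound for wide data keeps Chen and de Wolf's idea of hiding slightly biased columns and uses the adversary method of Ambainis (2002). A block of known Hadamard rows replaces the large random sample.

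**Quantum regression and linear programming.** Apers & Gribling (2023) give a quantum algorithm for spectral approximation and use it to precondition the mean estimator of Cornelissen et al. (2022). Our $d^2/\sqrt\epsilon$ algorithm borrows this combination. They also describe a cutting-plane method with Grover search, whose cost on the Lasso dual corresponds to $\widetilde O(N^2\sqrt d)$ entry queries. Liu & Ji (2025) obtain regression algorithms by quantum sparsification, at a cost that grows with $\sqrt N$.

**Classical techniques.** Algorithm 1 is an inexact form of the iterative Hessian sketch (Pilanci & Wainwright, 2016). Lemma 6.1 is a restricted-isometry estimate of a known type (Rudelson & Vershynin, 2008), which we prove by the margin argument of Schapire et al. (1998). Algorithm 2 combines inscribed ellipsoids (Tarasov et al., 1988), exponential shifts (Miller et al., 2013), and the dyadic update schedule of robust interior point methods (see Lee & Vempala, 2021).

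**Lower-bound techniques.** Theorem 7.3 uses the polynomial method (Beals et al., 2001), a spread subspace as in Kashin (1977), and a small-ball estimate in the style of Esseen (1966). Its tensor expansion is related in spirit to the direct product theorems of Sherstov (2012).

## 3 Preliminaries: the query model and cited tools

Write $x_i$ for row $i$ of $X$, and set $H:=X^\top X/N$ and $\|z\|_M^2:=z^\top Mz$. Then

$$L(\theta+z)=L(\theta)+\langle\nabla L(\theta),z\rangle+\|z\|_H^2.\tag{1}$$

Unmarked norms are Euclidean for vectors, spectral for matrices, and total variation for complex measures. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides powers of $\log(d/(\epsilon\delta))$, where $\delta$ is the failure probability.

**Query model.** We use the model of Anonymous (2027). A query returns one fixed-point entry of $X$ or $y$, and indices may be in superposition. All other operations are free. The upper bounds allow any word length. The lower bounds assume at least $\log_2(16/\epsilon)$ fractional bits.

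**Proposition 3.1** (AQFW; Anonymous, 2027, Theorem 4.1). *Let $\epsilon\le1/8$ be a power of two and $0<\delta<1/3$. With probability at least $1-\delta$, AQFW finds an $\epsilon$-optimal vector with at most $16/\epsilon$ nonzero entries. It uses $\widetilde O(\sqrt d\,\epsilon^{-3/2}+\epsilon^{-2})$ queries.*

**Proposition 3.2** (Quantum primitives). *Given coherent access, each task below can be solved with probability $1-\delta$ at the stated cost, up to logarithms of the parameters and of $1/\delta$.*

*(i) Minimizing a function on $n$ points takes $\sqrt n$ evaluations. Listing all $k$ marked points, with $k$ unknown, takes $\sqrt{n(k+1)}$ (Dürr & Høyer, 1996; Boyer et al., 1998).*

*(ii) Estimating the mean of a $[-4,4]$-valued variable to error $\zeta$ takes $1/\zeta$ evaluations (Brassard et al., 2002, Theorem 12).*

*(iii) Estimating the mean of $Y\in\mathbb R^d$ with $\mathbb E\|Y\|^2\le v$ to Euclidean error $\zeta$ takes $d+\sqrt{dv}/\zeta$ evaluations of $Y$ (Cornelissen et al., 2022, Theorem 3.5).*

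*(iv) For $B\in\mathbb R^{s\times d}$, finding $M$ with $\frac12B^\top B\preceq M\preceq\frac32B^\top B$ takes $\sqrt{sd}$ row queries (Apers & Gribling, 2023, Theorem 3.1).*

To reach confidence $1-\delta$ in (iii) and (iv), repeat the cited algorithm with a constant factor less error, and keep an output close to more than half of the outputs.

**Proposition 3.3** (Random matrices). *(i) Let $M_i\succeq0$ be independent $d\times d$ matrices with $\|M_i\|\le R$ and $\sum_i\mathbb EM_i=I$. Then $\frac12I\preceq\sum_iM_i\preceq\frac32I$, except with probability at most $2de^{-1/(12R)}$ (Tropp, 2012).*

*(ii) For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability at most $2e^{-t^2/2}$ (Davidson & Szarek, 2001).*

**Atoms and the dual problem.** The set $\mathcal A$ of *atoms* consists of the $2d$ vectors $\pm e_j$. For $a\in\mathcal A$, put $b_a:=(Xa-y)/(2\sqrt N)$, so that $\|b_a\|\le1$. For nonempty $W\subseteq\mathcal A$, let $b^\star$ be the shortest vector in $\operatorname{conv}\{b_a:a\in W\}$, and let $\rho_W:=\|b^\star\|$. The minimum of $L$ on $\operatorname{conv}W$ is $4\rho_W^2$.

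For $z=(u,t)\in\mathbb R^N\times\mathbb R$, define $\phi(z):=t-\|u\|^2/4$. Then

$$\rho_W^2=\max\big\{\phi(z):\ t\le\langle b_a,u\rangle\ \ (a\in W),\ \ \|u\|_\infty\le2,\ \ |t|\le30\big\}.\tag{2}$$

Indeed, every feasible point has $t\le\langle b^\star,u\rangle\le\rho_W^2+\|u\|^2/4$. The point $(2b^\star,2\rho_W^2)$ attains this bound, and it is feasible because $\langle b_a,b^\star\rangle\ge\rho_W^2$.

## 4 Algorithm

Set

$$m:=\min\{N,1/\epsilon\},\qquad\Phi:=\min\{m^{3/2}\sqrt d,\ md,\ d^2/\sqrt\epsilon\}.$$

We call the data *wide* if $d\ge m$, in which case $\Phi=m^{3/2}\sqrt d$. Otherwise the data are *tall*, and $\Phi=d\min\{N,1/\epsilon,d/\sqrt\epsilon\}$.

### 4.1 Main Challenges and Algorithm Design

**Learning the curvature once.** The $\epsilon^{-2}$ term of AQFW comes from about $1/\epsilon$ updates, each of which may need an estimate of precision $\epsilon$. For tall data we can afford a constant-factor model of $H$. After that, $O(\log(1/\epsilon))$ gradients suffice. Estimating a gradient coordinate by coordinate costs about $d/\epsilon$ queries, and estimating it from whole rows costs about $d^2/\sqrt\epsilon$.

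**Finding columns in batches.** When $N\le\min\{d,1/\epsilon\}$, we read whole columns. About $N$ columns matter. Finding them one at a time takes $N\sqrt d$ column reads, whereas finding them together takes $\sqrt{Nd}$. We follow a path in the dual problem and collect constraints before they become tight. Random shifts keep the number of nearly tight constraints small.

### 4.2 Algorithm

For tall data, put $K:=43^2$, $\gamma:=1/(2K+1)$ and $\tau:=\gamma\epsilon/14$. We need a matrix $\widetilde H\succeq0$ and gradient estimates $\widetilde g$ such that, whenever $\|z\|_1\le2$,

$$\|z\|_H^2-\tau\le\|z\|_{\widetilde H}^2\le K\|z\|_H^2+\tau,\tag{3}$$

$$|\langle\widetilde g-\nabla L(\theta),z\rangle|\le\|z\|_H^2+\tau.\tag{4}$$

> **Algorithm 1: TallLasso**
> 1. Compute $\widetilde H$ satisfying (3), and set $\theta\leftarrow0$.
> 2. Repeat $\lceil\gamma^{-1}\ln(2/\epsilon)\rceil$ times: compute $\widetilde g$ satisfying (4); minimize $q(z):=\langle\widetilde g,z\rangle+2\|z\|_{\widetilde H}^2$ over $\|\theta+z\|_1\le1$ to within $\tau$; set $\theta\leftarrow\theta+z$.
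> 3. Return $\theta$.

**The ellipsoid program.** For wide data with $N\le1/\epsilon$, put $p:=N+1$ and $\bar p:=p+60$. Write each constraint of (2) as $s_a(z)\ge0$, where $s_a$ is affine with gradient $c_a$. The index $a$ ranges over atoms and faces of the box.

Each face has shift $\xi_a=0$. Each atom has an independent shift $\xi_a\in[0,1]$ with density proportional to $e^{-\kappa\xi}$, with $\kappa$ defined below. An ellipsoid is a pair $E=(z,P)$ with $z\in\mathbb R^p$ and $P\succ0$. Its *margin* at constraint $a$ is

$$\sigma_a(E):=\ln\big(s_a(z)/\|c_a\|_P\big)-\xi_a,$$

or $-\infty$ if $s_a(z)\le0$. For $\lambda\ge0$, let $E(W,\lambda)$ maximize

$$V_\lambda(E):=\lambda\phi(z)-t+\tfrac12\ln\det P\quad\text{subject to }\sigma_a(E)\ge0\text{ for all faces and all }a\in W.\tag{5}$$

**The schedule.** Let $c_1$ be the constant in Lemma 5.2. Define

$$T:=2^J,\qquad\kappa:=2\ln(2dT^2),\qquad\eta:=\frac1{(2J+3)\kappa},\qquad h_l:=2(l+1)\eta,$$

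where $J\ge1$ is the least integer with $\bar p/T\le c_1\eta^2$. Both $J$ and $1/\eta$ are $\widetilde O(1)$.

The *phases* are the intervals $[0,1],[1,2],[2,4],\dots$, ending with the first one that reaches $4\bar p/\epsilon$. Divide each phase into $T$ equal steps to obtain a grid $0=\lambda_0<\dots<\lambda_{i_{\max}}$. The *level* $l(i)$ is the largest $l\le J$ such that $2^l$ divides $i$.

> **Algorithm 2: WideLasso**
> 1. Read $y$ and draw the shifts. Put one atom in $W$, read its column, and set $i\leftarrow0$.
> 2. For $a\notin W$, let $\mathrm{next}(a)$ be the least $j\in(i,i_{\max}]$ with $\sigma_a(E(W,\lambda_j))\le h_{l(j)}$. Set $\mathrm{next}(a)=\infty$ if there is no such $j$ or if $a\in W$.
> 3. Find $i'=\min_a\mathrm{next}(a)$. If $i'<\infty$, list the atoms attaining it, read their columns, add them to $W$, set $i\leftarrow i'$, and go to Step 2.
> 4. Return a minimizer of $L$ on $\operatorname{conv}W$ that uses at most $N+1$ atoms.

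Such a minimizer exists by Carathéodory's theorem.

### 4.3 Main Theorems

**Theorem 4.1** (Main theorem). *There are absolute constants $c,\epsilon_0>0$ such that the following hold for all $N,d\ge1$ and $0<\epsilon\le\epsilon_0$.*

*(i) For $0<\delta<1/3$, a quantum algorithm finds an $\epsilon$-optimal vector with $O(\min\{N,d,1/\epsilon\})$ nonzero entries with probability at least $1-\delta$. It makes $\widetilde O(\Phi)$ queries in the worst case.*

*(ii) $Q(N,d,\epsilon)\ge c\,\Phi/\ln^4(1/\epsilon)$. For wide data, $Q(N,d,\epsilon)\ge c\,\Phi$.*

*Proof.* For tall data, either read the whole input or run Algorithm 1 with one of the implementations in Proposition 6.2, whichever is cheapest. Lemma 5.1 gives correctness, and sparsity holds because $d<m$.

For wide data with $N\le1/\epsilon$, apply Proposition 6.4. For wide data with $N>1/\epsilon$, apply Proposition 3.1 with a power of two in $(\epsilon/2,\epsilon]$. In that case $d\ge1/\epsilon$, so $\epsilon^{-2}\le\Phi$.

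Part (ii) follows from Theorems 7.4 and 7.5. □

**Corollary 4.2** (Large samples and full reading). *For $N\ge1/\epsilon$,*

$$Q(N,d,\epsilon)=\widetilde\Theta\big(\min\{\sqrt d\,\epsilon^{-3/2},\ d/\epsilon,\ d^2/\sqrt\epsilon\}\big).$$

*For $d\le N\le\min\{1/\epsilon,d/\sqrt\epsilon\}$, we have $Q(N,d,\epsilon)=\widetilde\Theta(Nd)$.*

## 5 Convergence

**Lemma 5.1** (Preconditioned steps). *If (3) and (4) hold throughout, Algorithm 1 returns an $\epsilon$-optimal vector.*

*Proof.* Let $z$ be the step taken and let $\theta^\star$ be optimal. Compare $z$ with the feasible step $z':=\gamma(\theta^\star-\theta)$. By (1), (3) and (4),

$$L(\theta+z)-L(\theta)\le q(z)+3\tau\le q(z')+4\tau\le\langle\nabla L(\theta),z'\rangle+(2K+1)\|z'\|_H^2+7\tau.$$

By (1) and the choice of $\gamma$, the right side equals $-\gamma(L(\theta)-L^\star)+7\tau$. The initial gap is at most $1$. After $j$ steps the gap is therefore at most $e^{-\gamma j}+7\tau/\gamma=e^{-\gamma j}+\epsilon/2$. □

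For Algorithm 2, we need a nearly optimal ellipsoid to have nearly the same margins as the optimal one.

**Lemma 5.2** (Stability; proof in Appendix A.1). *Fix atom shifts in $[0,1]$, a set $W\subseteq\mathcal A$, and $\lambda\ge0$. Program (5) has a unique maximizer $E=(z,P)$, which is unchanged if atoms of positive margin are removed from $W$. There are weights $w_a\ge0$, supported on the tight constraints and summing to $p$, and an absolute constant $c_1>0$, with the following properties.*

*(i) $V_\lambda(E)-V_\lambda(E')\ge\sum_aw_a\sigma_a(E')$ for every $E'$ whose margins on the support of $w$ are finite.*

*(ii) Let $0<\eta\le1$, and let $E'$ be feasible with $V_\lambda(E)-V_\lambda(E')\le c_1\eta^2$. Then $\sigma_a(E)>\sigma_a(E')-\eta$ for every $a\in\mathcal A$ with $\sigma_a(E')\ge0$.*

*(iii) If $W\neq\emptyset$, then $\lambda(\rho_W^2-\phi(z))\le\bar p$.*

*(iv) If $\lambda=0$, then $\phi(z)=-29$ and every atom has margin greater than $1$.*

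Let $E_i=(z_i,P_i):=E(\mathcal A,\lambda_i)$ be the path of the full problem. Its nearly tight atoms form the sets

$$\mathcal N_i:=\{a\in\mathcal A:\sigma_a(E_i)\le h_{l(i)}\}.$$

**Lemma 5.3** (Tracking; proof in Appendix A.2). *If its searches are correct, Algorithm 2 returns an $\epsilon$-optimal vector. A batch added at grid point $i$ has at most $k_i:=|\mathcal N_i\setminus\bigcup_{j<i}\mathcal N_j|$ atoms.*

## 6 Implementing the iterations and counting queries

### 6.1 Tall data

Let $\widehat H$ be the average of $x_ix_i^\top$ over $s$ independent uniform row indices.

**Lemma 6.1** (Sampling on the $\ell_1$ ball; proof in Appendix B.1). *Let $0<\tau'<1/2$. For some $s\le\operatorname{polylog}(d/(\tau'\delta))/\tau'$, the following holds with probability at least $1-\delta$. Every $z$ with $\|z\|_1\le1$ satisfies*

$$\|z\|_H^2\le43\|z\|_{\widehat H}^2+\tau',\qquad\|z\|_{\widehat H}^2\le43\|z\|_H^2+\tau'.$$

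**Proposition 6.2** (Two implementations). *Conditions (3) and (4) can be met throughout Algorithm 1, with probability at least $1-\delta$, using (i) $\widetilde O(d/\epsilon)$ queries or (ii) $\widetilde O(d^2/\sqrt\epsilon)$ queries.*

*Proof.* Divide the failure budget equally among the subroutine calls.

**Proof of (i).** Read the rows sampled in Lemma 6.1 with $\tau'=\tau/172$. Then $\widetilde H:=43\widehat H$ satisfies (3), at cost $\widetilde O(d/\epsilon)$.

Let $i$ be uniform, and let $a\in\mathcal A\cup\{0\}$ be an independent random vector with mean $\theta$. The variable $2X_{ij}(\langle x_i,a\rangle-y_i)\in[-4,4]$ has mean $\partial_jL(\theta)$ and takes $O(1)$ queries to evaluate. Estimate all $d$ means to error $\tau/2$ by Proposition 3.2(ii). This gives (4) at cost $\widetilde O(d/\epsilon)$ per step.

**Proof of (ii).** Put $\alpha:=\tau/36$ and $H_\alpha:=H+\alpha I$. Sample $s=\widetilde O(d/\alpha)$ indices without reading their rows. The matrices $s^{-1}H_\alpha^{-1/2}(x_ix_i^\top+\alpha I)H_\alpha^{-1/2}$ have norm at most $(1+d/\alpha)/s$, so Proposition 3.3(i) gives

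$$\tfrac12H_\alpha\preceq\widehat H+\alpha I\preceq\tfrac32H_\alpha.$$

Proposition 3.2(iv) finds $M$ with $\frac12\widehat H\preceq M\preceq\frac32\widehat H$ using $\widetilde O(d/\sqrt\epsilon)$ row queries. The matrix $\widetilde H:=4(M+\alpha I)$ obeys $H_\alpha\preceq\widetilde H\preceq9H_\alpha$. Hence $\|z\|_H^2\le\|z\|_{\widetilde H}^2\le9\|z\|_H^2+\tau$ for $\|z\|_1\le2$, which implies (3).

For uniform $i$, the vector $Y:=2\widetilde H^{-1/2}x_i(\langle x_i,\theta\rangle-y_i)$ satisfies $\mathbb E\|Y\|^2\le16\operatorname{tr}(\widetilde H^{-1}H)\le16d$. Proposition 3.2(iii) estimates its mean to error $\zeta=\sqrt\tau/2$ with $\widetilde O(d/\sqrt\epsilon)$ row queries. Multiply the estimate by $\widetilde H^{1/2}$ to obtain $\widetilde g$. Then

$$|\langle\widetilde g-\nabla L(\theta),z\rangle|\le\zeta\|z\|_{\widetilde H}\le\tfrac19\|z\|_{\widetilde H}^2+\tfrac94\zeta^2\le\|z\|_H^2+\tau.$$

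Each row query costs $O(d)$ entry queries. □

### 6.2 Wide data

Low levels occur often but have small batches, while high levels are rare. The next lemma balances the two effects.

**Lemma 6.3** (Batch sizes; proof in Appendix B.2). *Over the random shifts, $\mathbb E\sum_i\sqrt{k_i}=\widetilde O(\sqrt N)$.*

**Proposition 6.4.** *For $N\le1/\epsilon$, Algorithm 2 with restarts succeeds with probability at least $1-\delta$ and makes $\widetilde O(N^{3/2}\sqrt d)$ queries in the worst case.*

*Proof.* The ellipsoids $E(W,\lambda_j)$ depend only on columns already read. Thus evaluating $\mathrm{next}(a)$ coherently costs $O(N)$ queries. Every pass through Step 3 except the last adds at least one atom. By Proposition 3.2(i) and Lemma 5.3, a run with correct searches costs $\widetilde O\big(N\sqrt d\,(1+\sum_i\sqrt{k_i})\big)$.

Lemma 6.3 bounds the expectation of this cost. Abort a run when it exceeds twice that bound, and restart with fresh shifts. By Markov's inequality, $\lceil\log_2(2/\delta)\rceil$ runs all abort with probability at most $\delta/2$. Divide the remaining failure budget among the searches, of which there are at most $2(i_{\max}+1)$ per run. □

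## 7 Lower bounds

An *entry query* to a real matrix is a unitary that is block diagonal in an index register, with each block a measurable function of at most one entry. The blocks may also depend on earlier measurement outcomes.

**Lemma 7.1** (Embedding). *Let $n\le N$ and $D\le d$. For every real $n\times D$ instance with entries and labels in $[-1,1]$, a $3\epsilon$-optimal vector can be found with probability $2/3$ using $Q(N,d,\epsilon)$ entry queries.*

*Proof.* Round the data with error at most $\epsilon/16$. Residuals are at most $2$ in magnitude and change by at most $\epsilon/8$, so excess losses change by at most $\epsilon$. Repeat each row $\lfloor N/n\rfloor$ times, and pad with zero rows, labels and columns. This multiplies the loss by a factor in $[1/2,1]$. Run the solver and discard the padded coordinates. □

### 7.1 Tall data

For all sufficiently large $D$ and $k:=\lfloor D/1000\rfloor$, there is a $k$-dimensional subspace $\mathcal V\subseteq\mathbb R^D$ whose orthogonal projector $\Pi$ satisfies

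$$(I-\Pi)_{SS}\succeq\tfrac14I\qquad\text{for every coordinate set }S\text{ with }|S|\le k.\tag{6}$$

Appendix C.1 constructs it. For $0<h\le1$, let $G$ have independent rows $g_1,\dots,g_n$ with law

$$\mathcal N(0,\Sigma),\qquad\Sigma:=(I-\Pi)+h\Pi.$$

The component in $\mathcal V$ is the signal, and the other component is the mask. A full row reveals its signal exactly. By (6), any $k$ coordinates of a row carry constant noise in every direction.

**Proposition 7.2** (Fourier decay; proof in Appendix C.2). *Let $A:\mathbb R^{n\times D}\to\mathbb C$ be measurable with $|A|\le1$. Suppose $A$ is a finite sum of functions that each depend on at most $nk/4$ entries. For an absolute constant $C_0\ge1$, every $\omega\in\mathcal V$ with $\|\omega\|\ge w_0:=C_0\max\{\sqrt D,h^{-1/2}\}$ satisfies*

$$\Big|\mathbb E\big[A(G)\,e^{\mathrm i\langle\omega,\sum_ig_i\rangle}\big]\Big|\le e^{-nh\|\omega\|^2/4800}.$$

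**Theorem 7.3** (Masked mean estimation). *Let $n\ge k$ and $\bar g:=\frac1n\sum_ig_i$. Suppose an algorithm makes at most $nk/8$ entry queries to $G$ and outputs $\mu\in\mathbb R^D$. For an absolute constant $c_2\in(0,1]$,*

$$\mathbb P\Big(n\|\Pi(\bar g-\mu)\|\le c_2\min\{\sqrt D,\ D\sqrt h\}\Big)\le2^{-k}.$$

*Proof.* By induction, after $q$ queries every unnormalized amplitude is a sum of functions of at most $q$ entries each. Hence every outcome probability is a sum of functions of at most $2q$ entries each. Proposition 7.2 therefore applies to $A(G):=\mathbb E[e^{-\mathrm in\langle\omega,\mu\rangle}\mid G]$.

It follows that the characteristic function $\chi$ of the error $n\Pi(\bar g-\mu)\in\mathcal V$ obeys $|\chi(\omega)|\le e^{-nh\|\omega\|^2/4800}$ for $\|\omega\|\ge w_0$. A $k$-dimensional ball of radius $r$ has volume at most $(Cr/\sqrt k)^k$. Since $n\ge k$ and $1/h\le w_0^2$,

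$$\int_{\mathcal V}|\chi|\le(Cw_0/\sqrt k)^k+\Big(\frac{4800\pi}{nh}\Big)^{k/2}\le(C'w_0/\sqrt k)^k.$$

By Fourier inversion, the error has a density bounded by this quantity. Its norm is therefore at most $r$ with probability at most $(C''rw_0/k)^k$. Take $r=k/(2C''w_0)$, which is $\Omega(\min\{\sqrt D,D\sqrt h\})$. □

Regressing a constant label on recentered rows reveals the remaining error in their mean. For $h$ of order $\epsilon D\log(1/\epsilon)$, the regression vector fits in the $\ell_1$ ball. Logarithmically many Lasso calls then find $\Pi\bar g$ to error $O(\sqrt{h\epsilon})$. Theorem 7.3 applies while $n$ is below roughly $\min\{1/\epsilon,D/\sqrt\epsilon\}$, which gives the following bound.

**Theorem 7.4** (Proof in Appendix C.3). *If $d<m$, then $Q(N,d,\epsilon)=\Omega\big(d\min\{N,1/\epsilon,d/\sqrt\epsilon\}/\ln^4(1/\epsilon)\big)$.*

### 7.2 Wide data

We divide the columns into $\Theta(m)$ groups and hide one biased column in each. Known Hadamard rows force an approximate minimizer to spread its weight over the groups, so it identifies most hidden columns. The construction needs only $O(m)$ rows.

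**Theorem 7.5** (Proof in Appendix C.4). *If $d\ge m$, then $Q(N,d,\epsilon)=\Omega(m^{3/2}\sqrt d)$.*

## 8 Conclusion, Limitation, and Discussion

**Conclusion:** Theorem 4.1 determines the worst-case quantum query complexity of Lasso in all three parameters, up to logarithmic factors.

**Limitation:** We bound queries only. The gate and memory guarantees of AQFW are not claimed for our algorithms, which solve convex programs between queries. The tall lower bound uses entries of $\Theta(\log(1/\epsilon))$ bits.

**Discussion:** It remains open whether $\widetilde O(\Phi)$ can be achieved in running time in every regime, and whether the tall lower bound holds for sign matrices.

## References

A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 64(4), 2002.

Anonymous. Quantum Lasso: Closing the gap in high dimensions via adaptive Frank–Wolfe. Submission to ICLR 2027.

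S. Apers and S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 48(4), 2001.

C. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26(5), 1997.

M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.*, 46, 1998.

G. Brassard, P. Høyer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.*, 305, 2002.

Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023.

A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022. arXiv:2111.09787.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

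C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5, 1966.

B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 41, 1977.

Y. T. Lee and S. Vempala. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.

C. Liu and Z. Ji. Accelerating regression tasks with quantum algorithms. arXiv:2509.24757, 2025.

G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

M. Pilanci and M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61(8), 2008.

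R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26(5), 1998.

A. Sherstov. Strong direct product theorems for quantum communication and query complexity. *SIAM J. Comput.*, 41(5), 2012.

S. Tarasov, L. Khachiyan, and I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 37, 1988.

R. Tibshirani. Regression shrinkage and selection via the Lasso. *J. R. Stat. Soc. B*, 58(1), 1996.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

## A Proofs for Section 5: convergence

### A.1 Proof of Lemma 5.2

**Step 1: the initial point.** Take $\lambda=0$ and keep only the faces. Their constraints are $\sqrt{P_{jj}}\le2-|u_j|$ for $j\le N$ and $\sqrt{P_{pp}}\le30-|t|$. By Hadamard's determinant inequality, the maximizer is $u=0$, $t=-29$, $P=\operatorname{diag}(4,\dots,4,1)$.

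At this point every atom has $s_a=29$ and $\|c_a\|_P\le\sqrt5$, so its margin is at least $\ln(29/\sqrt5)-1>1$. The point is thus feasible for every $W$, which proves (iv).

**Step 2: multipliers.** The faces bound $z$ and $P$. On a feasible superlevel set of $V_\lambda$, the determinant of $P$ is bounded below. Such a set is compact, so a maximizer $E=(z,P)$ exists.

Shrinking $P$ increases every margin at a positive rate, so the Mangasarian–Fromovitz constraint qualification holds. Put $F(z):=\lambda\phi(z)-t$ and $v_a:=P^{1/2}c_a/\|c_a\|_P$. The Karush–Kuhn–Tucker conditions give weights $w_a\ge0$ on the tight constraints with

$$\sum_aw_av_av_a^\top=I,\qquad\nabla F(z)+\sum_aw_a\frac{c_a}{s_a(z)}=0.\tag{7}$$

Taking traces gives $\sum_aw_a=p$. Steps 3 and 4 use only that $E$ is feasible and has such weights.

**Step 3: proof of (i) and (iii).** For $E'=(z',P')$, put $r_a:=s_a(z')/s_a(z)$ and $R:=P^{-1/2}P'P^{-1/2}$. Concavity of $F$ and (7) give

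$$F(z')-F(z)\le\sum_aw_a(1-r_a).$$

If $z'$ solves (2), then $r_a\ge0$ and the right side is at most $p$. Since $|t'-t|\le60$, this proves (iii).

For general $E'$, we obtain

$$B:=V_\lambda(E)-V_\lambda(E')\ge\sum_aw_a(r_a-1)-\tfrac12\ln\det R.\tag{8}$$

On the support of $w$ we have $\sigma_a(E')=\ln r_a-\frac12\ln(v_a^\top Rv_a)$. By (7) and Jensen's inequality,

$$\ln\det R=\sum_aw_a\,v_a^\top(\ln R)v_a\le\sum_aw_a\ln(v_a^\top Rv_a).$$

With $\psi(r):=r-1-\ln r\ge0$, inequality (8) therefore yields

$$B\ge\sum_aw_a\psi(r_a)+\sum_aw_a\sigma_a(E').\tag{9}$$

This proves (i).

**Step 4: uniqueness and proof of (ii).** Let $E'$ be feasible. On the support of $w$, we have $r_a\ge\|R^{1/2}v_a\|\ge v_a^\top R^{1/2}v_a$. Hence (7) and (8) give $B\ge\sum_j\psi(\mu_j)$, where the $\mu_j$ are the eigenvalues of $R^{1/2}$.

Put $\Delta:=P^{-1/2}(z'-z)$. Tightness gives $r_a-1=e^{-\xi_a}\langle v_a,\Delta\rangle$. The bound $\psi(r)\ge(r-1)^2/(2\max\{1,r\})$, together with (7) and (9), gives

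$$B\ge\frac{\|\Delta\|^2}{2e^2(1+\|\Delta\|)}.$$

Thus $B\ge0$, with equality only if $E'=E$. Every feasible point with weights as in (7) is therefore the unique maximizer. Removing atoms of positive margin preserves (7), so it preserves the maximizer.

If $B\le1$, the same two bounds give $\|\Delta\|\le C\sqrt B$ and $\|R^{1/2}-I\|\le C\sqrt B$. Take any atom with $\sigma_a(E')\ge0$, and let $\ell':=s_a(z')/\|c_a\|_{P'}\ge1$. Then

$$\frac{s_a(z)}{\|c_a\|_P}=\ell'\,\|R^{1/2}v_a\|-\langle v_a,\Delta\rangle\ge\ell'\,(1-2C\sqrt B).$$

For small enough $c_1$, the hypothesis $B\le c_1\eta^2$ makes the last factor at least $1-\eta/2>e^{-\eta}$. This proves (ii). □

### A.2 Proof of Lemma 5.3

**Step 1: movement along the path.** Let $E$ and $E'$ be the maximizers for the same $W$ at parameters $\lambda<\lambda'$. Since $V_\lambda(E')\le V_\lambda(E)$,

$$0\le V_{\lambda'}(E')-V_{\lambda'}(E)\le(\lambda'-\lambda)\big(\phi(z')-\phi(z)\big).\tag{10}$$

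In particular, $\phi(z_i)$ is nondecreasing in $i$.

Suppose that $\lambda_i$ lies in a phase of length $\Lambda$, that $W\ne\emptyset$, and that $E(W,\lambda_i)=E_i$. Then

$$\Lambda\big(\rho_W^2-\phi(z_i)\big)\le\bar p.\tag{11}$$

In the first phase this follows from $\phi(z_i)\ge-29$ and $\rho_W\le1$. In later phases it follows from $\Lambda\le\lambda_i$ and Lemma 5.2(iii).

**Step 2: one grid step.** We claim that $E(W,\lambda_i)=E_i$ whenever $W$ is nonempty and contains $\mathcal N_{i-1}$. Lemma 5.2 gives $E(W,\lambda_{i-1})=E_{i-1}$. By (10), (2) and (11),

$$V_{\lambda_i}(E(W,\lambda_i))-V_{\lambda_i}(E_{i-1})\le\frac\Lambda T\big(\rho_W^2-\phi(z_{i-1})\big)\le\frac{\bar p}T\le c_1\eta^2.$$

An atom outside $W$ has margin above $2\eta$ at $E_{i-1}$. By Lemma 5.2(ii), its margin at $E(W,\lambda_i)$ is positive. Hence $E(W,\lambda_i)$ is feasible for the full problem and equals $E_i$.

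**Step 3: the invariant.** Whenever the algorithm enters its Step 2, we have $W\supseteq\mathcal N_0\cup\dots\cup\mathcal N_i$. This holds initially because $\mathcal N_0=\emptyset$ by Lemma 5.2(iv).

Assume the invariant and apply the claim for $j=i+1,i+2,\dots$ in turn. It gives $E(W,\lambda_j)=E_j$. If $j<i'$, the definition of $i'$ then gives $\mathcal N_j\subseteq W$, so the induction continues. If $i'<\infty$, the new batch is exactly $\mathcal N_{i'}\setminus W$. It has at most $k_{i'}$ atoms, and adding it restores the invariant.

At termination $W\supseteq\mathcal N_{i_{\max}}$. Lemma 5.2(iii) and (2) give

$$\rho_W^2\le\phi(z_{i_{\max}})+\epsilon/4\le\rho_{\mathcal A}^2+\epsilon/4.$$

The returned vector therefore has loss $4\rho_W^2\le L^\star+\epsilon$. □

## B Proofs for Section 6: query costs

### B.1 Proof of Lemma 6.1

Let $\mathsf P$ be the uniform law on rows and $\widehat{\mathsf P}$ the empirical law of the sample. Put $J':=\lceil\log_4(3/\tau')\rceil$ and $\zeta:=\tau'/12$. For each $t\in\{2^{-1},\dots,2^{-J'}\}$, define

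$$n_t:=\lceil32t^{-2}\ln(2/\zeta)\rceil,\qquad\beta_t:=\frac2s\big(n_t\ln(2d+1)+\ln(2J'/\delta)\big).$$

**Step 1: a finite family of events.** Consider the events $\mathcal E=\{x:|\langle x,z'\rangle|>3t/4\}$, where $z'$ is an average of $n_t$ elements of $\mathcal A\cup\{0\}$. There are at most $(2d+1)^{n_t}$ of them for each $t$. By Chernoff's bound, each of the inequalities

$$\mathsf P(\mathcal E)\le2\widehat{\mathsf P}(\mathcal E)+\beta_t,\qquad\widehat{\mathsf P}(\mathcal E)\le2\mathsf P(\mathcal E)+\beta_t$$

fails with probability at most $e^{-s\beta_t/2}$. With probability at least $1-\delta$, they all hold.

**Step 2: an arbitrary vector.** Given $\|z\|_1\le1$, let $z'$ be the average of $n_t$ independent elements of $\mathcal A\cup\{0\}$ with mean $z$. For each fixed $x$, Hoeffding's inequality gives $\mathbb P(|\langle x,z-z'\rangle|>t/4)\le\zeta$. Let $(\mu,\nu)$ be either ordering of $(\mathsf P,\widehat{\mathsf P})$. Averaging Step 1 over $z'$ yields

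$$\mu(|\langle x,z\rangle|>t)\le2\nu(|\langle x,z\rangle|>t/2)+\beta_t+3\zeta.$$

**Step 3: summing over scales.** For $|r|\le1$,

$$r^2\le4^{-J'}+4\sum_tt^2\,\mathbf 1[|r|>t],\qquad\sum_tt^2\,\mathbf 1[|r|>t/2]\le\tfrac{16}3r^2.$$

Since $\sum_tt^2\le1/3$, we conclude that

$$\mathbb E_\mu\langle x,z\rangle^2\le\tfrac{128}3\,\mathbb E_\nu\langle x,z\rangle^2+\tfrac23\tau'+4\sum_tt^2\beta_t.$$

The last term is at most $\tau'/3$ once $s\ge CJ'\big(\ln(1/\tau')\ln(2d+1)+\ln(2J'/\delta)\big)/\tau'$. □

### B.2 Proof of Lemma 6.3

Fix $i\ge1$ of level $l<J$, and put $i^-:=i-2^l$. This grid point lies in the same phase and has level at least $l+1$. Let $B_i:=V_{\lambda_i}(E_i)-V_{\lambda_i}(E_{i^-})$, and let $w$ denote the weights at $E_i$.

**Step 1: one atom.** Fix an atom $a$ and all shifts other than $\xi_a$. Let $\alpha$ and $\beta$ be the values of $\sigma_a+\xi_a$ at $E(\mathcal A\setminus\{a\},\lambda_i)$ and $E(\mathcal A\setminus\{a\},\lambda_{i^-})$. Neither depends on $\xi_a$.

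If the maximizer without $a$ satisfies constraint $a$, it is also the maximizer with $a$. Otherwise $a$ is tight, by Lemma 5.2. Thus

$$\sigma_a(E_i)=\max\{\alpha-\xi_a,0\},\qquad\sigma_a(E_{i^-})=\max\{\beta-\xi_a,0\}.$$

Consequently, $a\in\mathcal N_i\setminus\mathcal N_{i^-}$ implies

$$\xi_a\in S_a:=[0,1]\cap[\alpha-h_l,\ \beta-h_l-2\eta).$$

Translate this set by $h_l+\eta\le1/\kappa\le1/2$ to obtain $S_a'$. On $[0,1/2]$, the translation lowers the density by a factor of at most $e$. Also $\mathbb P(\xi_a>1/2)\le e^{-\kappa/2}$. Therefore

$$\mathbb P(\xi_a\in S_a)\le e\,\mathbb P(\xi_a\in S_a')+\frac1{2dT^2}.\tag{12}$$

**Step 2: translated atoms have large weight.** Suppose that $\xi_a\in S_a'$. Then $\xi_a\ge\max\{\alpha,0\}+\eta$ and $\sigma_a(E_{i^-})>\eta$.

Lower $\xi_a$ by $\eta$, and let $E'$ be the new maximizer at $\lambda_i$. In this relaxed program, $a$ has margin $0$ at $E'$ and margin $\eta$ at the feasible point $E_i$. Lemma 5.2(ii) forces

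$$V_{\lambda_i}(E')-V_{\lambda_i}(E_i)>c_1\eta^2.$$

In the original program, the only negative margin of $E'$ is $\sigma_a(E')=-\eta$. Lemma 5.2(i) thus bounds the same difference by $w_a\eta$. Hence $w_a>c_1\eta$.

**Step 3: counting.** Apply Lemma 5.2(i) to the feasible point $E_{i^-}$. By Step 2, at most $B_i/(c_1\eta^2)$ atoms satisfy $\xi_a\in S_a'$. Summing (12) over the atoms gives

$$\mathbb Ek_i\le\frac{e\,\mathbb EB_i}{c_1\eta^2}+T^{-2}.$$

A phase contains $T/2^{l+1}$ points of level $l$, and their intervals $[i^-,i]$ are disjoint. Equations (10) and (11), with $W=\mathcal A$, give $\sum_iB_i\le2^l\bar p/T$ over these points. By Cauchy–Schwarz, the same points satisfy

$$\mathbb E\sum_i\sqrt{k_i}\le\Big(\frac T{2^{l+1}}\sum_i\mathbb Ek_i\Big)^{1/2}=O(\sqrt{\bar p}/\eta).$$

For a point of level $J$, repeat Steps 1 and 2 with $S_a:=[0,1]\cap[\alpha-h_J,\infty)$, omitting $i^-$. Since $\sum_aw_a=p$, this gives $\mathbb E|\mathcal N_i|\le ep/(c_1\eta)+1$.

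There are $J+1$ levels and $O(\log(N/\epsilon))$ phases. Summing over them proves the lemma. □

## C Proofs for Section 7: lower bounds

### C.1 The subspace

Let $\mathcal V$ be the column span of a $D\times k$ standard Gaussian matrix $\Gamma$. Apply Proposition 3.3(ii) with $t=\sqrt D/4$ to $\Gamma$ and to each of its $k\times k$ row submatrices. Since $\binom Dk\le e^{0.008D}$, the total failure probability is at most $2(1+e^{0.008D})e^{-D/32}$, which is below $1$ for large $D$.

On the good event, $\Gamma$ has least singular value at least $0.7\sqrt D$, and each submatrix has norm at most $0.32\sqrt D$. Thus $\|v_S\|\le\|v\|/2$ for $v\in\mathcal V$ and $|S|\le k$. Equivalently $\|\Pi_{SS}\|\le1/4$, which implies (6). □

### C.2 Proof of Proposition 7.2

**Step 1: truncating a Gaussian in frequency.** Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. If $\sigma b\ge1$, there is a decomposition

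$$\varphi_\sigma=f+r,\qquad\operatorname{supp}\widehat f\subseteq[-b,b],\qquad\|r\|_{L^1}\le Ce^{-\sigma^2b^2/16}.\tag{13}$$

By scaling, it suffices to treat $\sigma=1$. Fix a smooth cutoff $\chi_0$ equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Set $\widehat r(\xi):=(1-\chi_0(\xi/b))e^{-\xi^2/2}$. Cauchy–Schwarz and Plancherel give $\|r\|_{L^1}\le C(\|\widehat r\|_{L^2}+\|\widehat r\,'\|_{L^2})$. Both functions vanish for $|\xi|\le b/2$ and are bounded by $C(1+|\xi|)e^{-\xi^2/2}$, which proves (13).

**Step 2: splitting one row.** Write $w:=\|\omega\|$ and $v:=\omega/w$. A row decomposes as $g=g^\perp+zv$, where $z\sim\mathcal N(0,h)$ is independent of $g^\perp\sim\mathcal N(0,\Sigma-hvv^\top)$. Moreover, $\langle\omega,g\rangle=wz$.

For an integrable function $\psi$, let $\mathsf M[\psi]$ be the image of the complex measure $\psi(z)\,dz\otimes\operatorname{Law}(g^\perp)$ under $(z,g^\perp)\mapsto g^\perp+zv$. Apply (13) with $\sigma=\sqrt h$ and $b=w/3$, and define

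$$\psi_1(z):=f(z)e^{\mathrm iwz},\qquad\nu_1:=\mathsf M[\psi_1],\qquad\nu_0:=\mathsf M[r(z)e^{\mathrm iwz}].$$

The row law weighted by $e^{\mathrm i\langle\omega,g\rangle}$ equals $\nu_0+\nu_1$. For large $C_0$,

$$\|\nu_0\|\le e^{-hw^2/200},\qquad\|\nu_1\|\le\|\psi_1\|_{L^1}\le2.\tag{14}$$

**Step 3: the marginals of $\nu_1$ are small.** Let $S$ be a set of at most $k$ coordinates. By (6), the covariance of $g^\perp_S$ dominates $\frac14I$, and hence dominates $\frac14v_Sv_S^\top$. So $g_S^\perp$ has the law of $g'+z'v_S$, with $z'\sim\mathcal N(0,1/4)$ independent of a Gaussian vector $g'$. The marginal $(\nu_1)_S$ is therefore an image of $(\psi_1*\varphi_{1/2})(z)\,dz\otimes\operatorname{Law}(g')$.

Apply (13) again to write $\varphi_{1/2}=f'+r'$ with $b=w/3$. The Fourier transform of $\psi_1$ vanishes for $|\xi|<2w/3$, so $\psi_1*f'=0$. For large $C_0$,

$$\|(\nu_1)_S\|\le\|\psi_1*r'\|_{L^1}\le2Ce^{-w^2/576}\le e^{-w^2/600}.\tag{15}$$

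Unlike the exponent in (14), this exponent has no factor $h$. That is the gain from the mask.

**Step 4: a bounded local expansion.** For a set $R$ of matrix positions, let $G^R$ be $G$ with all other entries set to zero. For a set $U$ of positions, define

$$A_U(G):=\sum_{R\subseteq U}(-1)^{|U\setminus R|}A(G^R).$$

Möbius inversion gives $A=\sum_UA_U$. Each $A_U$ depends only on entries in $U$ and satisfies $|A_U|\le2^{|U|}$. Thus $\sum_U\sup|A_U|\le3^{nD}$. The alternating sum annihilates every function that ignores some entry of $U$. Hence $A_U=0$ whenever $|U|>nk/4$.

**Step 5: all rows.** The expectation in the proposition equals

$$\sum_{\iota\in\{0,1\}^n}\int A\,d(\nu_{\iota_1}\otimes\dots\otimes\nu_{\iota_n}).$$

If $\iota$ has at least $n/2$ zeros, then $|A|\le1$ and (14) bound its term by $2^ne^{-nhw^2/400}$.

Otherwise, expand $A$ as in Step 4. A set $U$ with $|U|\le nk/4$ contains more than $k$ entries in at most $n/4$ rows. So at least $n/4$ rows have $\iota_i=1$ and at most $k$ entries in $U$. The integral of $A_U$ depends only on the corresponding row marginals. By (14) and (15), the term for $\iota$ is at most $3^{nD}2^ne^{-nw^2/2400}$.

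The whole sum is therefore at most

$$4^ne^{-nhw^2/400}+4^n3^{nD}e^{-nw^2/2400}.$$

We have $hw^2\ge C_0^2$, $w^2\ge C_0^2D$ and $h\le1$. For large $C_0$, each summand is at most $\frac12e^{-nhw^2/4800}$. □

### C.3 Proof of Theorem 7.4

Write $Q:=Q(N,d,\epsilon)$, $\ell:=\ln(1/\epsilon)$ and $n_0:=\min\{N,1/\epsilon,d/\sqrt\epsilon\}$. We choose large constants $C_1,C_2,C_3$ in this order, and then take $\epsilon_0$ small.

**Case 1: $d<C_3\ell^2$.** Use one all-ones column with $n:=\min\{N,\lfloor1/(4\sqrt\epsilon)\rfloor\}$ rows and labels in $\{0,1\}$. The excess loss is $(\theta-\bar y)^2$, where $\bar y$ is the mean label. Since $n\sqrt{3\epsilon}<1/2$, a $3\epsilon$-optimal $\theta$ determines the sum of the labels, and hence their parity. Parity needs $\Omega(n)$ queries (Beals et al., 2001). By Lemma 7.1,

$$Q=\Omega(n_0/d)=\Omega(n_0d/\ell^4).$$

**Case 2: $d\ge C_3\ell^2$.** Set

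$$D:=\Big\lfloor\frac d{C_2\ell}\Big\rfloor,\quad\Lambda:=4\sqrt\ell,\quad h:=121\Lambda^2D\epsilon,\quad n:=\Big\lfloor\min\Big\{N,\ \frac{c_2}{110\Lambda\epsilon},\ \frac{c_2D}{10\sqrt\epsilon}\Big\}\Big\rfloor.$$

Because $d<\min\{N,1/\epsilon\}$, the constants can be chosen so that $h\le1$, $C_1D\le n\le1/\epsilon$, and $k\ge\ell+1$. Also $n=\Omega(n_0/\ell)$ and $k=\Omega(d/\ell)$.

**Step 1: a good event.** The vectors $f_i:=\Sigma^{-1/2}g_i$ are standard Gaussian. Let $\bar f$ be their mean. With probability at least $1/2$,

$$\max_{i,j}|G_{ij}|\le\Lambda-1,\qquad\Big\|\frac1n\sum_if_if_i^\top-I\Big\|\le0.01,\qquad\|\bar f\|\le0.01.$$

The first bound fails with probability at most $2\epsilon^{-2}e^{-9\ell/2}$. The second follows from Proposition 3.3(ii), and the third from Markov's inequality and $\mathbb E\|\bar f\|^2=D/n$. Assume this event below.

**Step 2: one Lasso call halves the error.** Suppose we know a vector $\mu$ such that $\Delta:=\Sigma^{-1/2}(\bar g-\mu)$ has norm at most $R$, where $10\sqrt\epsilon\le R\le0.01$. Then $\mu':=\Sigma^{-1/2}\mu$ has norm at most $0.02$.

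Form the instance with rows $(g_i-\mu)/\Lambda$ and all labels equal to $y_0:=10\sqrt\epsilon/R$. Its data lie in $[-1,1]$. In the variable $\vartheta:=\Sigma^{1/2}\theta/(\Lambda y_0)$, its loss is

$$y_0^2\big(\vartheta^\top M\vartheta-2\langle\Delta,\vartheta\rangle+1\big),\qquad M:=\frac1n\sum_i(f_i-\mu')(f_i-\mu')^\top.$$

Step 1 gives $\|M-I\|\le0.02$. The unconstrained minimizer $\vartheta^\star=M^{-1}\Delta$ is thus within $0.03R$ of $\Delta$. It is feasible, since

$$\|\theta^\star\|_1\le\sqrt{D/h}\;\Lambda y_0\cdot1.03R=10.3\,\Lambda\sqrt{D\epsilon/h}<1.$$

Every $3\epsilon$-optimal solution therefore satisfies $0.98\,y_0^2\|\vartheta-\vartheta^\star\|^2\le3\epsilon$. This gives $\|\vartheta-\vartheta^\star\|\le0.18R$, and so $\|\vartheta-\Delta\|\le R/2$. We may replace $\mu$ by $\mu+\Sigma^{1/2}\vartheta$ and $R$ by $R/2$.

**Step 3: iteration.** Start from $\mu=0$ and $R=0.01$. Repeat Step 2, using Lemma 7.1, until $R<10\sqrt\epsilon$. There are at most $\ell$ rounds. To define the procedure on every input, clip data to $[-1,1]$ and replace invalid outputs by zero. All its queries are entry queries to $G$, and it makes at most $\ell Q$ of them.

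With probability at least $\frac12(2/3)^\ell>2^{-k}$, the good event holds and every call succeeds. In that case, the choices of $h$ and $n$ give

$$n\|\Pi(\bar g-\mu)\|\le10n\sqrt{h\epsilon}\le c_2\min\{\sqrt D,D\sqrt h\}.$$

Theorem 7.3 forces $\ell Q>nk/8$. Hence $Q=\Omega(n_0d/\ell^3)$. □

### C.4 Proof of Theorem 7.5

Put $\alpha:=2^{-15}$. Symbols in this proof are local.

**Bounded $m$.** Suppose that $32\alpha^2m<4$. Use one row equal to an unknown $e_j$, with label $1$. A $3\epsilon$-optimal vector has $\theta_j>1/2$, so it solves unstructured search. This needs $\Omega(\sqrt d)$ queries (Bennett et al., 1997). For bounded $d$, at least one query is needed because the labels $1$ and $-1$ have no common approximate minimizer.

From now on, let $k\ge4$ be the largest power of two with $k\le32\alpha^2m$, and put $g:=2\lfloor d/(2k)\rfloor\ge2$.

**Step 1: the instance.** Divide the columns of $Z\in\{\pm1\}^{k\times kg}$ into $k$ groups of size $g$. Draw $Z$ uniformly subject to this condition: each group has one *marked* column with sum $2$, and its other columns have sum $0$.

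The first $k$ data rows are $\alpha Z$, with labels $1$. In the next $k$ rows, every column of group $r$ equals column $r$ of the Sylvester Hadamard matrix $\mathsf H$. These rows have label vector $\mathsf H\mathbf 1/k=e_1$. Lemma 7.1 applies because $2k\le N$ and $kg\le d$.

Let $s_r$ be the sum of the coefficients in group $r$, and let $M(\theta)\le1$ be the sum of the marked coefficients. Then

$$2L(\theta)=1-\frac{4\alpha}kM(\theta)+\frac{\alpha^2}k\|Z\theta\|^2+\|s-\mathbf 1/k\|^2.$$

**Step 2: a solution reveals most marks.** Let $\theta^0$ put weight $1/k$ on each marked column. The marked columns are independent with mean $(2/k)\mathbf 1$, so

$$\mathbb E\|Z\theta^0\|^2=1+4(k-1)/k^2\le2.$$

Thus $\|Z\theta^0\|^2\le200$ with probability at least $0.99$. On this event, compare a $3\epsilon$-optimal $\theta$ with $\theta^0$. Since $6\epsilon\le200\alpha^2/k$,

$$\frac{4\alpha}k\big(1-M(\theta)\big)+\|s-\mathbf 1/k\|^2\le\frac{400\alpha^2}k.$$

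The unmarked coefficients therefore have $\ell_1$ norm at most $1-M(\theta)\le100\alpha$, and $\|s-\mathbf 1/k\|_1\le20\alpha$. It follows that $\|\theta-\theta^0\|_1\le220\alpha<0.01$.

In each group, guess the column with the largest coefficient. A wrong guess requires $\ell_1$ error at least $1/k$ in that group. For a uniformly random group, the guess is thus correct with probability at least $0.99\,(2/3-0.01)>0.6$.

**Step 3: the adversary argument.** Split each group into two fixed halves. Given $Z$, choose a uniform group $r$ and a uniform $+1$ entry $\pi$ of its marked column. Also choose a uniform $-1$ entry $\pi'$ in the half of group $r$ that does not contain the mark. Flip both entries to obtain $Z'$, in which the mark has changed halves.

This relation is symmetric and regular, so $(r,Z,\pi,Z',\pi')$ and $(r,Z',\pi',Z,\pi)$ have the same law. Given $Z$, the position $\pi$ is uniform on at least $k^2/2$ entries, and $\pi'$ is uniform on $k^2g/4$ entries.

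Defer all measurements, and let $\psi_Z$ be the algorithm's state before a query. Let $\Pi_\pi$ project onto the query indices whose answer depends on entry $\pi$. These projectors are orthogonal for distinct entries. The query changes $\langle\psi_Z,\psi_{Z'}\rangle$ by at most

$$2\|\Pi_\pi\psi_Z\|\,\|\Pi_\pi\psi_{Z'}\|+2\|\Pi_{\pi'}\psi_Z\|\,\|\Pi_{\pi'}\psi_{Z'}\|.$$

By symmetry and Cauchy–Schwarz, the expectation of this quantity is at most

$$4\sqrt{\frac2{k^2}\cdot\frac4{k^2g}}\le\frac{12}{k^2\sqrt g}.$$

The inner product starts at $1$. At the end, consider the event that the guess for group $r$ lies in the half containing the mark of $Z$. By Step 2, its average probability is at least $0.6$ on input $Z$ and at most $0.4$ on input $Z'$. Hence the final states satisfy $\mathbb E\|\psi_Z-\psi_{Z'}\|\ge0.2$, and so $\mathbb E\operatorname{Re}\langle\psi_Z,\psi_{Z'}\rangle\le0.98$. We conclude that

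$$Q(N,d,\epsilon)\ge k^2\sqrt g/600=\Omega(m^{3/2}\sqrt d).\qquad\square$$
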